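# A Data-Rate Theorem for Lossless Distributed Kalman Filtering with Generic Measurement Noise Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how many bits a sensor network needs to implement the steady-state Kalman filter losslessly, meaning that each local estimate has bounded mean-square error and the local estimates average exactly to the Kalman estimate. We consider a collectively observable linear Gaussian system with positive definite noise covariances, and sensors that broadcast over a known connected undirected graph. Under a nondegeneracy condition that holds for almost every measurement noise covariance, we determine the set of feasible bit rates up to its boundary. Every group of sensors must receive the topological entropy of the modes it cannot observe. In addition, the traffic across every cut, counted in both directions, must reach the topological entropy of the whole system, even if each sensor observes the whole state. The lower bound covers nonlinear and event-triggered algorithms, and it persists when the average only converges to the Kalman estimate in probability. The matching algorithm has fixed-length messages and uses the same bits to meet both requirements. As a consequence, we obtain the infimum of the triggering frequency for packets of a given size.

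**Index Terms**—Distributed estimation, Kalman filter, data-rate theorem, event-triggered communication.

## I. Introduction

Communication is often the scarcest resource in a sensor network. Distributed estimators such as [3]–[5] therefore let each sensor talk only to its neighbors, and much effort has gone into making the messages shorter and less frequent.

Yan, Mo and Ishii [1], building on [2], give an event-based estimator with two guarantees. Each local estimate has bounded error covariance, and the average of the local estimates equals the centralized Kalman estimate at every time. We call the second property *losslessness*. Their messages consist of $\operatorname{rank}(K)$ real numbers, where $K$ is the Kalman gain. Their analysis requires the Mahler measure of the system matrix to be below $(\mu_m+\mu_2)/(\mu_m-\mu_2)$, where $\mu_2$ and $\mu_m$ are the extreme nonzero Laplacian eigenvalues. Message size and triggering frequency serve in [1] as measures of data rate. This raises the question of how far the data rate can be reduced while both guarantees are kept.

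For bounded error alone, much is known. With one sensor, the critical rate is the topological entropy, which is the logarithm of the Mahler measure [6], [7]. Multi-sensor versions appear in [8]. Liu *et al.* [9] give a necessary condition and a sufficient condition for bounded error in noisy networks, and Li *et al.* [10] find the optimal error exponent over Gaussian networks at high signal-to-noise ratio. These results do not require an exact relation among the outputs of different sensors.

Exact relations are studied in communication complexity, where testing the equality of inputs on a graph is subject to cut bounds [11], [12]. That problem has static, worst-case inputs. Here the inputs are noisy measurements of an unstable process, and the links must also carry the information needed to track it. To our knowledge, no bound on the bit rate of lossless filtering has been published.

For positive definite noise covariances, this paper makes the following contributions.

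1) We prove a new lower bound. Under a generic nondegeneracy condition, the two-way traffic across every cut must be at least the topological entropy of the whole system. The bound holds even if losslessness is only asymptotic (Theorem 1).

2) We show that this bound and the usual bound for unobservable modes are together sufficient, provided they hold strictly and all rates are positive (Theorem 2). The two costs do not add, and no condition on the Laplacian spectrum is needed.

3) Under the same nondegeneracy condition, we find the infimum of the triggering frequency for packets of a given length, taking into account the information carried by their timing (Corollary 2).

As in other data-rate theorems, the criterion is boundedness of the error. Our construction assumes that the sensors know the model and the graph. It uses long blocks, and its error may be much larger than that of [1].

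Section II formulates the problem, and Section III proves the lower bounds. Section IV presents the algorithm, which is analyzed in Section V. Section VI treats event-based communication. Section VII gives examples, and Section VIII concludes.

*Notations*: Logarithms are binary, and $H$ is Shannon entropy. For a square matrix $F$, let $h(F)=\sum_\lambda\log\max\{1,|\lambda|\}$, with eigenvalues counted by algebraic multiplicity. For numbers $b_j$ and an index set $\mathcal I$, write $b(\mathcal I)=\sum_{j\in\mathcal I}b_j$. The symbol $\operatorname{col}$ denotes vertical stacking.

## II. Problem Formulation

### A. System setup

Sensors $i\in\mathcal V=\{1,\dots,m\}$, $m\ge2$, observe the system
$$x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k).\tag{1}$$
Here $x(k)\in\mathbb R^n$ and $y_i(k)\in\mathbb R$, and measurements start at $k=1$. Let $y$, $C$ and $v$ be the stacked quantities. The noises $w(k)\sim\mathcal N(0,Q)$ and $v(k)\sim\mathcal N(0,R)$ and the zero-mean Gaussian vector $x(0)$ are all independent. The sensors communicate over an undirected graph $\mathcal G$. The set $\mathcal N_i$ consists of $i$ and its neighbors.

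**Assumption 1.** The pair $(A,C)$ is observable, $\mathcal G$ is connected, $Q>0$ and $R>0$.

This assumption is in force throughout. The steady-state Kalman filter is
$$\hat x(k+1)=\Phi\hat x(k)+Ky(k+1),\qquad \hat x(0)=0,\tag{2}$$
where $\Phi=A-KCA$ is strictly stable. Its gain is $K=[K_1,\dots,K_m]=PC^TR^{-1}$, where $P>0$ is the filtering error covariance. By (1),
$$x(k+1)=\Phi x(k)+KCx(k+1)+(I-KC)w(k).\tag{3}$$

### B. Distributed estimators and their rates

At time $k\ge1$, sensor $i$ broadcasts to its neighbors a message $\Delta_i(k)$ from a countable alphabet. Silence may be one of the letters. The message depends on the sensor's measurements up to time $k$ and on the messages it received earlier. After receiving the current messages, the sensor outputs an estimate $\breve x_i(k)$.

Messages and estimates may be arbitrary Borel functions of these data. They may also depend on $k$, the model, the graph, and a shared random seed independent of the system.

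An estimator is *stable* if $\sup_k\mathbb E\|\breve x_i(k)-x(k)\|^2<\infty$ for all $i$. It is *lossless* if
$$\frac1m\sum_{i=1}^m\breve x_i(k)-\hat x(k)=0\tag{4}$$
for every $k$ and every realization. It is *asymptotically lossless* if the left side of (4) tends to zero in probability.

Sensor $i$ has *rate at most* $b_i$ if
$$\limsup_{k\to\infty}\frac1kH(\Delta_i(1),\dots,\Delta_i(k))\le b_i.$$
This counts the information in both packets and triggering times. A special case is that of *fixed-length messages at rate* $b_i$, where $\Delta_i(k)$ consists of $\lfloor b_ik\rfloor-\lfloor b_i(k-1)\rfloor$ bits.

### C. Cut conditions

A *cut* is a nonempty proper subset $S$ of $\mathcal V$. Let $\partial S$ be the set of sensors outside $S$ that have a neighbor in $S$. Let $\mathcal U_S$ be the unobservable subspace of $(A,\operatorname{col}(C_i)_{i\in S})$. Put
$$h=h(A),\qquad h_S=h(A|_{\mathcal U_S}),\qquad h_\emptyset=h.$$
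We shall show that the feasible rates are described by two inequalities for each cut:
$$b(\partial S)\ge h_S,\tag{C1}$$
$$b(\partial S)+b(\partial S^c)\ge h.\tag{C2}$$

The necessity of (C2) involves the matrix
$$D_S=\sum_{i\in S}K_iC_i-\frac{|S|}{m}KC,$$
which compares the weight of $S$ in the Kalman filter with its weight in the average (4).

**Assumption 2 (Nondegeneracy).** $D_Su\ne0$ for every cut $S$ and every complex eigenvector $u$ of $A$ whose eigenvalue has modulus greater than one.

**Lemma 1.** *Assumption 2 holds if $\operatorname{rank}C=m$. For any observable $(A,C)$ and any $Q>0$, it holds for almost every $R>0$ and for almost every diagonal $R>0$.*

*Proof.* Let $E$ be the diagonal matrix with entries $1-|S|/m$ on $S$ and $-|S|/m$ elsewhere. It is invertible, and $D_S=PC^TR^{-1}EC$. Let the columns of $U$ be a basis of an eigenspace of $A$. By observability, $CU$ has full column rank. If $\operatorname{rank}C=m$, then $D_SU$ has full column rank too.

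In general, it suffices that $\det(U^*C^TR^{-1}ECU)\neq0$. This is a polynomial in the entries of $R^{-1}$, and it is nonzero when $R^{-1}$ is replaced by the diagonal matrix $E^{-1}$. Its zeros therefore form a null set among both the symmetric and the diagonal matrices. There are finitely many cuts and eigenspaces. ∎

## III. Lower Bounds on the Data Rate

This section shows that the messages crossing a cut must reveal the unstable part of the state. We argue on time windows of a fixed length $W$.

Let $\Omega_k$ consist of the seed, $x(0)$, $w(0),\dots,w(k-1)$ and $v(1),\dots,v(k)$. It determines all states, measurements and messages up to time $k$. Given a set $\mathcal I$ of sensors, let $\Theta_{k,W}$ be their messages at times $k+1,\dots,k+W$. The first lemma is a version of the volume argument of [6], [7].

**Lemma 2.** *Fix $\mathcal I$, a square matrix $F$ and $\Sigma>0$. Suppose that for each $\eta\in(0,1)$ there is a radius $r$ with the following property. For every $W$ and all sufficiently large $k$, there are a random element $\Omega$ that determines $\Omega_k$, a vector $\omega\sim\mathcal N(0,\Sigma)$ independent of $\Omega$, and a function $g$ such that*
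$$\Pr\big(\|F^{W-1}\omega-g(\Omega,\Theta_{k,W})\|\le r\big)\ge1-\eta.\tag{5}$$
*If the rates are at most $b_i$, then $b(\mathcal I)\ge h(F)$.*

*Proof.* Assume $h(F)>0$. Project $\omega$ onto the spectral subspace of the eigenvalues of $F$ outside the unit circle. The projection has a bounded density, and $F$ multiplies volume on this subspace by $2^{h(F)}$. Hence $F^{W-1}\omega$ lies in any given ball of radius $r$ with probability at most $\pi=c_r2^{-(W-1)h(F)}$, where $c_r$ does not depend on $W$. Take $W$ so large that $\pi<1$.

Let $\mathcal E$ be the event in (5). For every value $\theta$, we have $\Pr(\mathcal E,\Theta_{k,W}=\theta\mid\Omega)\le\pi$. Therefore
$$1+H(\Theta_{k,W}\mid\Omega)\ge H(\Theta_{k,W},\mathbf 1_{\mathcal E}\mid\Omega)\ge(1-\eta)\log(1/\pi).$$
Earlier messages are functions of $\Omega$. The chain rule over consecutive windows thus gives
$$Wb(\mathcal I)\ge(1-\eta)\big[(W-1)h(F)-\log c_r\big]-1.$$
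Let $W\to\infty$ and then $\eta\to0$. ∎

The next lemma says that a quantity on which two sides of a cut agree can be read from the past and the messages between them. It adapts the rectangle property of communication protocols [13] to approximate agreement under Gaussian noise.

**Lemma 3.** *Fix $W$ and a cut $S$, and let $\mathcal I=\partial S\cup\partial S^c$. Let $f_k$ and $f_k'$ be real random variables computed from the data held at time $k+W$ by $S$ and by $S^c$, respectively. If $f_k-f'_k\to0$ in probability, then there are functions $g_k$ such that $f_k-g_k(\Omega_k,\Theta_{k,W})\to0$ in probability.*

*Proof.* Let $Y$ collect the variables $y_i(k+t)-C_iA^tx(k)$ for $i\in S$ and $1\le t\le W$. Define $Y'$ likewise for $S^c$. The pair $(Y,Y')$ is independent of $\Omega_k$. Its law $\mu$ does not depend on $k$, and it has a positive density because $R>0$.

Let $\Pr_0$ be the probability obtained by replacing $\mu$ with the standard Gaussian law $\mu_0$. For any event $\mathcal E$ determined by $(\Omega_k,Y,Y')$ and any $\Lambda>0$,
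$$\Pr\nolimits_0(\mathcal E)\le\Lambda\Pr(\mathcal E)+\mu_0(d\mu_0/d\mu>\Lambda).$$
The same holds with the two laws exchanged. So a sequence of such events has vanishing probability under one law if and only if it does under the other.

Fix $\Omega_k$ and a value $\theta$ of $\Theta_{k,W}$. Run the sensors of $S$ on $Y$, feeding them the messages that $\theta$ prescribes for $\partial S$. Let $E_\theta$ be the set of $Y$ for which the sensors of $\partial S^c$ then send what $\theta$ prescribes. Define $E'_\theta$ symmetrically. Induction on time shows that $\Theta_{k,W}=\theta$ exactly when $(Y,Y')\in E_\theta\times E'_\theta$.

Under $\Pr_0$, the vectors $Y$ and $Y'$ are therefore independent given $(\Omega_k,\Theta_{k,W})$. So are $f_k$ and $f'_k$. Let $g_k$ be the lower conditional median of $f'_k$ under $\Pr_0$. Each of the events $f'_k\le g_k$ and $f'_k\ge g_k$ has conditional probability at least $1/2$. Hence, for every $\epsilon>0$,
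$$\Pr\nolimits_0(|f_k-g_k|>\epsilon)\le2\Pr\nolimits_0(|f_k-f'_k|>\epsilon)\to0.$$
Returning to $\Pr$ proves the claim. ∎

**Theorem 1.** *Under Assumption 1, every stable estimator with rates at most $b_i$ satisfies (C1) for all cuts. It also satisfies (C2) for all cuts in each of the following cases:*

1) *It is asymptotically lossless and Assumption 2 holds.*
2) *$\breve x_i(k)-\breve x_j(k)\to0$ in probability for all $i,j$.*

*Proof.* *Condition (C1).* Assume $h_S>0$ and take $\mathcal I=\partial S$. Let $w^\perp$ be the orthogonal projection of $w(k)$ onto $\mathcal U_S^\perp$, and put $\omega=w(k)-\mathbb E[w(k)\mid w^\perp]$. This is a nondegenerate Gaussian vector in $\mathcal U_S$. It is independent of the element $\Omega$ formed by $\Omega_k$, $w^\perp$, the noises $w(t)$ with $t>k$, and all measurement noises.

For $t\ge1$, the vector $x(k+t)-A^{t-1}\omega$ is a function of $\Omega$. So are the measurements of $S$, since $\omega\in\mathcal U_S$. For $i\in S$, the estimate $\breve x_i(k+W)$ is thus a function of $(\Omega,\Theta_{k,W})$. Stability and Chebyshev's inequality give (5) with $F=A|_{\mathcal U_S}$, and Lemma 2 applies.

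*Condition (C2), case 1.* Assume $h>0$ and take $\mathcal I=\partial S\cup\partial S^c$. The data held by $S$ determine
$$f_S(t)=\sum_{i\in S}\Big[K_iy_i(t)-\frac1m\big(\breve x_i(t)-\Phi\breve x_i(t-1)\big)\Big].$$
By (2) and asymptotic losslessness, $f_S(t)+f_{S^c}(t)\to0$ in probability. By (3) and stability, $f_S(t)-D_Sx(t)$ has a uniformly bounded second moment.

Let $\Psi$ be a matrix of full row rank whose kernel is the unobservable subspace of $(A,D_S)$. Define $F$ by $\Psi A=F\Psi$. By Assumption 2, $A$ has no eigenvalue of modulus greater than one on $\ker\Psi$. Hence $h(F)=h$.

The matrix $\Psi A^{n-1}$ vanishes on $\ker\Psi$. So $\Psi x(k+W)$ is a fixed linear combination of the vectors $D_Sx(t)$ with $k+W-n<t\le k+W$ and of the last $n-1$ process noises. Apply Lemma 3 to the entries of $f_S(t)$ and $-f_{S^c}(t)$ at these times. It expresses $\Psi x(k+W)$ as the sum of three terms:

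- a function of $(\Omega_k,\Theta_{k,W})$;
- a term whose second moment is bounded uniformly in $k$ and $W$;
- a term that tends to zero in probability as $k\to\infty$.

Take $\omega=\Psi w(k)$ and $\Omega=(\Omega_k,(w(t))_{t>k})$. Then $\Psi x(k+W)-F^{W-1}\omega$ is a function of $\Omega$, so (5) holds. Lemma 2 gives (C2).

*Condition (C2), case 2.* Apply Lemma 3 to the entries of $\breve x_i(k+W)$ and $\breve x_j(k+W)$, where $i\in S$ and $j\notin S$. Conclude as above with $\Psi=I$. ∎

## IV. A Finite-Rate Distributed Implementation of the Kalman Filter

In this section and the next, all $b_i$ are positive, and (C1) and (C2) hold strictly for every cut. Assumption 2 is not needed.

### A. Reduction to a common estimate

**Lemma 4.** *Suppose that, in every realization, all sensors know the same vector $\tilde x(k)$ at time $k$, and that $\sup_k\mathbb E\|\tilde x(k)-x(k)\|^2<\infty$. Then*
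$$\breve x_i(k+1)=\Phi\breve x_i(k)+mK_iy_i(k+1)-mD_{\{i\}}\tilde x(k+1),\qquad\breve x_i(0)=0,\tag{6}$$
*defines a stable and lossless estimator.*

*Proof.* Since $\sum_iD_{\{i\}}=0$, the average of (6) is (2). By (3), the error $e_i=\breve x_i-x$ satisfies
$$e_i(k+1)=\Phi e_i(k)+mK_iv_i(k+1)-(I-KC)w(k)-mD_{\{i\}}\big(\tilde x(k+1)-x(k+1)\big).$$
The matrix $\Phi$ is strictly stable, and the input has bounded second moments. ∎

It remains to construct $\tilde x$. Choose coordinates with $A=\operatorname{diag}(A^u,A^s)$, where the eigenvalues of $A^u\in\mathbb R^{n^u\times n^u}$ have modulus at least one and $A^s$ is strictly stable. The component $x^s$ has bounded second moments, so we estimate it by zero. We may assume $n^u\ge1$.

Put $N_j=\lfloor(1-2\gamma)b_j/\varepsilon\rfloor$ and $\kappa=\min_S[N(\partial S)+N(\partial S^c)]$. Taking first $\gamma>0$ and then $\varepsilon>0$ small, we obtain $N_j\ge1$ and
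$$\varepsilon N(\partial S)\ge h_S+\gamma\quad\text{for every cut},\qquad\varepsilon\kappa\ge h+\gamma.\tag{7}$$
Fix an integer $L\ge2/\gamma$.

Time is divided into *blocks* of $\tau\ge n$ steps, and $L$ consecutive blocks form a *batch*. The block length $\tau$ is chosen last. Asymptotic notation refers to $\tau\to\infty$. The constants $c,c',c_0,c_1$ depend neither on $\tau$ nor on time.

### B. Local quantization

Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{n^u}$ with kernel $\mathcal U_{\{i\}}\cap\mathbb R^{n^u}$. By observability, $\Pi=\operatorname{col}(\Pi_i)$ has a left inverse $\Pi^+$.

The invariant subspace $\mathcal U_{\{i\}}$ is the sum of its stable and unstable parts, so the map $x\mapsto\Pi_i(A^{n-1}x)^u$ vanishes on it. From the last $n$ measurements of block $\ell\ge1$, sensor $i$ can therefore compute
$$s_i(\ell)=\Pi_ix^u(\ell\tau)+\nu_i(\ell),$$
where $\nu_i(\ell)$ is a fixed linear function of the noises in those $n$ steps.

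Define integer *indices* $q(\ell)=\operatorname{col}(q_i(\ell))$ and a reference estimate $\chi(\ell)$ by
$$q_i(\ell)=\lfloor s_i(\ell)-\Pi_iG\chi(\ell-1)\rfloor,\qquad\chi(\ell)=G\chi(\ell-1)+\Pi^+q(\ell).\tag{8}$$
Here $G=(A^u)^\tau$, $\chi(0)=0$, and rounding is entrywise. The task of the network is to make these indices known to every sensor.

Let $d(\ell)$ be the sum of $\operatorname{col}(\nu_i(\ell))$ and the rounding error. Then
$$\chi(\ell)-x^u(\ell\tau)=\Pi^+d(\ell),\qquad q(\ell)=\Pi Ga(\ell)+d(\ell),\tag{9}$$
where
$$a(\ell)=x^u((\ell-1)\tau)-\chi(\ell-1)+\sum_{t=0}^{\tau-1}(A^u)^{-1-t}w^u((\ell-1)\tau+t).$$

Batch $e\ge1$ consists of the blocks $(e-1)L<\ell\le eL$. Let $\zeta_e$ be one plus the largest of the norms $\|w(t-1)\|$ and $\|v(t)\|$ over positive $t$ with $(e-2)L\tau<t\le eL\tau$. For $e=1$, include $\|x(0)\|$ in the maximum. Since $\|(A^u)^{-t}\|\le ct^{n-1}$ for $t\ge1$, every block of batch $e$ satisfies
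$$\|a(\ell)\|,\ \|d(\ell)\|\le c_0\tau^n\zeta_e.\tag{10}$$
If $\zeta_e\le\tau$, all indices of the batch therefore belong to the finite set
$$\mathcal Q=\{q\in\mathbb Z^{mn^u}:\ q=\Pi Ga+d,\ \|a\|,\|d\|\le c_0\tau^{n+1}\}.$$

**Lemma 5.** *For every $S\subsetneq\mathcal V$, at most $2^{\tau h_S+o(\tau)}$ vectors in $\mathcal Q-\mathcal Q$ have zero components at all sensors of $S$. In particular, $|\mathcal Q|\le2^{\tau h+o(\tau)}$.*

The proof is in Appendix A.

### C. A delivery code and a check code

Choose a prime $p\in[\tau,2\tau]$ and put $J=\lceil\varepsilon\tau/\log p\rceil$. In a *round*, each sensor $j$ broadcasts $N_j$ symbols of the field $\mathbb F_p$. A *slot* consists of $J$ rounds.

In any $t$ consecutive steps, sensor $j$ can deliver $b_jt-O(1)$ bits. A round thus takes at most $(1-2\gamma)\varepsilon^{-1}\log p+O(1)$ steps, and a slot takes at most $(1-2\gamma)\tau+o(\tau)$ steps. Since all rates are positive, one bit can be flooded through the network in a fixed number of steps.

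**Lemma 6 (Delivery code).** *For large $\tau$, there is a one-slot protocol with the following property. Each sensor $j$ starts with $q_j\in\mathbb Z^{n^u}$, and its symbols in each round depend on $q_j$ and on the symbols received in earlier rounds. If $\alpha_j(q)\in\mathbb F_p^{N_j\times J}$ denotes everything it sends, then*
$$q\mapsto\big(q_i,(\alpha_j(q))_{j\in\mathcal N_i}\big)$$
*is injective on $\mathcal Q$ for every $i$.*

**Lemma 7 (Check code).** *For large $\tau$, there are maps $\beta_j:\mathcal Q\to\mathbb F_p^{N_j\times J}$ with the following property. If $q^1,\dots,q^m\in\mathcal Q$ satisfy $\beta_j(q^i)=\beta_j(q^j)$ whenever $j\in\mathcal N_i$, then $q^1=\dots=q^m$.*

The proofs are in Appendices B and C. Both lemmas adapt known tools. The first uses (C1) and random linear network coding [14], [15]. The second uses (C2) and recasts a construction of Vrana and Christandl [16].

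### D. Superposition of the two codes

Gaussian noise occasionally produces indices outside $\mathcal Q$. The sensors may then decode different values without noticing, which would destroy (4). The check code detects this, but running the two codes in turn would add their rates.

We instead add the check symbols of each block to the delivery symbols of the next. In Algorithm 1, the blocks of the current batch are numbered $t=1,\dots,L$. Sensor $i$ keeps tentative values $q^i(t)$ and $\chi^i(t)$, starting from $q^i(0)=0$ and $\chi^i(0)=\chi((e-1)L)$. The symbols actually broadcast by $j$ in slot $t$ are denoted by $u_j(t)$.

---

**Algorithm 1.** Processing of batch $e$ at sensor $i$

1. For $t=1,\dots,L$, use one slot as follows.
   - Compute the local index by (8), with $\chi^i(t-1)$ as the previous reference.
   - Run the delivery code on this index. Round by round, add $\beta_i(q^i(t-1))$ to the outgoing symbols and subtract $\beta_j(q^i(t-1))$ from the symbols of each neighbor $j$.
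   - Look for $q\in\mathcal Q$ whose $i$th component is the local index and which satisfies
   $$u_j(t)=\alpha_j(q)+\beta_j(q^i(t-1))\quad\text{for all }j\in\mathcal N_i.\tag{11}$$
   - If it exists, set $q^i(t)=q$. Otherwise set $q^i(t)=0$ and raise a flag. Update $\chi^i(t)$ by (8).
2. In one more slot, broadcast $\beta_i(q^i(L))$. Raise a flag if the broadcast of some neighbor $j$ differs from $\beta_j(q^i(L))$.
3. Flood the flags. If no sensor raised one, accept the tentative values and stop.
4. Otherwise discard them. For each block in order, the sensors take turns flooding their indices (8) in a prefix-free binary code, and all update $\chi$.

---

By Lemma 6, the search in Step 1 has at most one solution. All sensors know when the algorithm ends.

Let $T_e$ be the time at which batch $e$ is finished, with $T_0=0$. Its processing starts right after time $\max\{T_{e-1},eL\tau\}$. The common estimate is
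$$\tilde x(k)=\operatorname{col}\big((A^u)^{k-eL\tau}\chi(eL),\,0\big),\qquad T_e\le k<T_{e+1}.\tag{12}$$

## V. Estimation Performance Analysis

### A. Agreement among the sensors

The tentative values are decoded forward in time, while their agreement is proved backward in time. This resembles backward decoding in block Markov coding [18].

**Lemma 8.** *In every realization, each sensor finishes batch $e$ with the indices defined by (8). If $\zeta_e\le\tau$, then Step 4 is not executed.*

*Proof.* By induction on $e$, all sensors start with the correct reference. If a flag is raised, Step 4 reproduces (8).

Suppose no flag is raised. By Step 2 and Lemma 7, the vectors $q^i(L)$ coincide. Assume that the vectors $q^i(t)$ coincide for some $t\ge2$. For $j\in\mathcal N_i$, compare the equations (11) for $u_j(t)$ at sensors $i$ and $j$. The delivery terms cancel, leaving
$$\beta_j(q^i(t-1))=\beta_j(q^j(t-1)).$$
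By Lemma 7, the vectors $q^i(t-1)$ coincide as well.

All sensors thus hold the same sequence. The $i$th component of each term is the index that sensor $i$ computed from the preceding terms. So this sequence is the solution of (8).

Finally, let $\zeta_e\le\tau$, so that all true indices lie in $\mathcal Q$. If the tentative values are correct before slot $t$, the check symbols are removed correctly in that slot. The delivery code then runs on the true indices, and every sensor recovers them by Lemma 6. By induction, no flag is raised. ∎

### B. Stability of the local estimators

Step 4 is slow and may delay later batches. As in the theory of anytime reliability [19], the tail of this delay must decay fast enough to offset the growth of the prediction error.

**Theorem 2.** *Suppose that Assumption 1 holds, all $b_i$ are positive, and (C1) and (C2) hold strictly for every cut. For large $\tau$, Algorithm 1 with (12) and (6) is a deterministic, stable and lossless estimator with fixed-length messages at rates $b_i$. If the sensors output (12) instead, their estimates are stable and identical.*

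*Proof.* By Lemmas 4 and 8, it suffices to bound the mean-square error of (12).

Since $L\ge2/\gamma$, Steps 1–3 take at most $(L+1)(1-\gamma)\tau\le(L-1)\tau$ steps for large $\tau$. By (9) and (10), the indices of batch $e$ have norm at most $2^{O(\tau)}\zeta_e$. Use a prefix-free code of length $O(1+\log(1+|z|))$ for an integer $z$. By Lemma 8, Step 4 then takes at most
$$X_e=c_1(\tau+\log\zeta_e)\mathbf 1\{\zeta_e>\tau\}$$
steps. Unrolling $T_e\le\max\{T_{e-1},eL\tau\}+(L-1)\tau+X_e$ gives
$$T_e-(e+1)L\tau\le\max_{1\le j\le e}\sum_{t=j}^e(X_t-\tau).\tag{13}$$

Put $\lambda_0=1+\|A^u\|$ and fix $\sigma$ with $2^\sigma>\lambda_0^4$. Gaussian tails give $\Pr(\zeta_e>z)\le c\tau2^{-c'z^2}$. For large $\tau$ and all $e$, it follows that
$$\mathbb E\,2^{2\sigma X_e}\le1+2^{2\sigma c_1\tau}\,\mathbb E\big[\zeta_e^{2\sigma c_1}\mathbf 1\{\zeta_e>\tau\}\big]\le2.$$

The variables $X_e$ with odd $e$ depend on disjoint sets of noises and are independent. The same is true for even $e$. The Cauchy–Schwarz inequality therefore yields
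$$\mathbb E\,2^{\sigma(X_j+\dots+X_e)}\le2^{(e-j+1)/2}.$$
Together with (13), this gives, for large $\tau$,
$$\mathbb E\,2^{\sigma(T_e-(e+1)L\tau)}\le\sum_{t\ge1}2^{t(1/2-\sigma\tau)}\le1.$$
By Markov's inequality, $\Pr(T_{e+1}>k)\le2^{-\sigma(k-(e+2)L\tau)}$.

For $k\ge eL\tau$, equations (1) and (9) show that the fourth moment of $(A^u)^{k-eL\tau}\chi(eL)-x^u(k)$ is at most $c^2\lambda_0^{4(k-eL\tau)}$. Apply the Cauchy–Schwarz inequality on each event $\{T_e\le k<T_{e+1}\}$ and sum over $e$. We obtain
$$\mathbb E\|\tilde x^u(k)-x^u(k)\|^2\le c\,2^{\sigma L\tau}\sum_{t\ge0}\big(\lambda_0^22^{-\sigma/2}\big)^t.$$
The right side is finite and does not depend on $k$. ∎

Adding a small constant to every rate makes all cut inequalities strict. Theorems 1 and 2 therefore give the following characterization.

**Corollary 1.** *Under Assumptions 1 and 2, the closure of the set of rate vectors that admit a stable lossless estimator is the set of $b\ge0$ satisfying (C1) and (C2) for all cuts. For a rate common to all sensors, the infimum is*
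$$b^*=\max_S\max\left\{\frac{h_S}{|\partial S|},\ \frac{h}{|\partial S|+|\partial S^c|}\right\}.$$

**Remark 1.** Since $b^*\le h$, any common rate above the logarithm of the Mahler measure suffices on every connected graph. Under Assumption 2, the region does not otherwise depend on $K$. We do not decide whether its boundary points are feasible.

## VI. Minimum Triggering Frequency

Consider event-based estimators in which a sensor, at each time, either stays silent or broadcasts a packet of $B\ge0$ bits. Its *triggering frequency* is the upper limit of the expected fraction of times at which it broadcasts. Put
$$\varphi_B(f)=Bf-f\log f-(1-f)\log(1-f).$$
This function is concave. It increases on $[0,f_B]$, where $f_B=2^B/(1+2^B)$, and its maximum is $\log(1+2^B)$.

**Corollary 2.** *Let Assumptions 1 and 2 hold. If $b^*>\log(1+2^B)$, no stable lossless estimator with $B$-bit packets exists. If $b^*<\log(1+2^B)$, the infimum over such estimators of the largest triggering frequency is the unique $f^*\in[0,f_B)$ with $\varphi_B(f^*)=b^*$.*

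*Proof.* A message that is a packet with probability $f$ has entropy at most $\varphi_B(f)$. So no rate exceeds $\log(1+2^B)$. By concavity, a sensor with frequency at most $f\le f_B$ has rate at most $\varphi_B(f)$. Theorem 1 gives the nonexistence claim and the lower bound $f^*$.

Now let $f^*<f<f_B$ and $b^*<b<\varphi_B(f)$. For a large fixed $t_0$,
$$\binom{t_0}{\lfloor ft_0\rfloor}2^{B\lfloor ft_0\rfloor}\ge2^{\lceil bt_0\rceil}.$$
Each frame of $t_0$ steps can thus carry $\lceil bt_0\rceil$ bits in the positions and contents of $\lfloor ft_0\rfloor$ packets. Any $t$ consecutive steps then deliver $bt-O(1)$ bits. This is the only property of the links used for Theorem 2. ∎

## VII. Examples

### A. Example 1

The first example of [1] has four sensors on a ring, which we number in order, and
$$A=\begin{bmatrix}0.9&0\\0&1.1\end{bmatrix},\quad C^T=\begin{bmatrix}1&0&1&1\\0&1&1&-1\end{bmatrix},\quad Q=0.5I,\quad R=2I.$$
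For $u=(0,1)^T$, the second entry of $2P^{-1}D_Su$ is an integer minus $3|S|/4$. It is nonzero, so Assumption 2 holds.

Here $h=\log1.1\approx0.1375$, and only sensor 1 misses the unstable mode. Condition (C1) reads $b_2+b_4\ge h$. Condition (C2) requires any three rates to sum to at least $h$.

Adding (C1) to the inequalities for the triples $\{1,2,3\}$ and $\{1,3,4\}$ shows that the total rate is at least $3h/2$. The vector $(h/4,h/2,h/4,h/2)$ satisfies all conditions, so this is the infimum. Paying for (C1) and (C2) separately would cost $h+4h/3=7h/3$.

The critical common rate is $b^*=h/2\approx0.069$ bits per step. For packets of two 16-bit numbers, Corollary 2 gives $f^*\approx0.16\%$. The frequency of $72.5\%$ reported in [1] comes with a small estimation error, whereas $f^*$ is the limit for keeping the two guarantees at all.

### B. Example 2

Let $A=\lambda$ be a scalar with $|\lambda|>1$. Place $m\ge3$ sensors on a ring, with $C_i=1$ and independent noises of variances $R_i$. Each sensor can track the state alone, so stability needs no communication.

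Assumption 2 says that no cut satisfies $\sum_{i\in S}R_i^{-1}=\frac{|S|}{m}\sum_iR_i^{-1}$. The minimum of $|\partial S|+|\partial S^c|$ on a ring is three. Under Assumption 2, losslessness therefore has the critical rate
$$b^*=\tfrac13\log|\lambda|$$
for every $m$. In comparison, the spectral condition of [1] with unit weights requires $\log|\lambda|=O(m^{-2})$.

If all $R_i$ are equal, then $D_{\{i\}}=0$, and (6) is stable and lossless without any messages. Assumption 2 thus cannot be omitted from case 1 of Theorem 1, and the critical rate is discontinuous in $R$.

## VIII. Conclusion

For positive definite noise covariances and under a generic nondegeneracy condition, we have determined, up to the boundary, the bit rates at which stable local estimates can average to the Kalman estimate. Losslessness forces the entropy of the whole system across every cut, and the same bits can deliver the modes that sensors do not observe. The rate region when Assumption 2 fails and the smallest error attainable at given rates remain open.

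## Appendix A: Proof of Lemma 5

Let $q\in\mathcal Q-\mathcal Q$ vanish on $S$. Write $q=\Pi Ga+d$ with $\|a\|,\|d\|\le\tau^{O(1)}$. Put $\mathcal W=\mathcal U_S\cap\mathbb R^{n^u}=\bigcap_{i\in S}\ker\Pi_i$, which is all of $\mathbb R^{n^u}$ if $S$ is empty. This subspace is $G$-invariant, and $|\det(G|_{\mathcal W})|=2^{\tau h_S}$.

For $i\in S$, we have $\|\Pi_iGa\|\le\tau^{O(1)}$. Hence $Ga=u+d'$ with $u\in\mathcal W$ and $\|d'\|\le\tau^{O(1)}$. Since $\|G^{-1}\|\le\tau^{O(1)}$, the unit ball of $\mathcal W$ around $u$ lies in $G\mathcal B$, where $\mathcal B$ is a centered ball of $\mathcal W$ with radius $\tau^{O(1)}$ independent of $q$.

The volume of $G\mathcal B$ is at most $2^{\tau h_S}\tau^{O(1)}$. A maximal 1-separated subset of the possible vectors $u$ thus has at most $2^{\tau h_S}\tau^{O(1)}$ points. Each $q$ is within distance $\tau^{O(1)}$ of $\Pi u_0$ for one such point $u_0$, which leaves $\tau^{O(1)}$ integer vectors per point. The last claim follows from $0\in\mathcal Q$. ∎

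## Appendix B: Proof of Lemma 6

Choose $d_0=O(\tau/\log\tau)$ so that all entries of vectors in $\mathcal Q$ have modulus below $p^{d_0}/2$. Represent an integer $z$ by the $d_0$ base-$p$ digits of $z+(p^{d_0}-1)/2$ modulo $p^{d_0}$. This maps $q$ to a vector $\phi(q)$ over $\mathbb F_p$, of which each sensor knows its own part.

For $q,q'\in\mathcal Q$, the difference $q-q'$ leaves at most $2^{mn^ud_0}=2^{o(\tau)}$ possibilities for $\phi(q)-\phi(q')$. Indeed, each digit difference lies in $(-p,p)$ and is determined modulo $p$ by $q-q'$ and the lower digit differences. By Lemma 5, at most $2^{\tau h_S+o(\tau)}$ of the vectors $\phi(q)-\phi(q')$ vanish exactly at the sensors of a given cut $S$.

The *view* of a sensor consists of its digits and the symbols it has received. In each round, let sensor $j$ multiply its view by a fresh uniformly random matrix with $N_j$ rows and broadcast the result. By linearity, it suffices to find matrices for which every nonzero input $\phi(q)-\phi(q')$ gives every sensor a nonzero final view.

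Fix such an input. Let $S_t$ be the set of sensors whose view is zero after round $t$. These sets decrease, and $S_0\ne\mathcal V$. Suppose $S_{t-1}$ is nonempty. The sensors of $\partial S_{t-1}$ have nonzero views, so their next symbols are independent and uniform. For $S_t=S_{t-1}$, all these symbols must vanish. By (7) and $h_{S_{t-1}}\ge h_{S_0}$, the conditional probability of this is
$$p^{-N(\partial S_{t-1})}\le p^{-(h_{S_0}+\gamma)/\varepsilon}.$$

If $S_J$ is nonempty, the set stays unchanged in at least $J-m$ rounds. Therefore
$$\Pr(S_J\neq\emptyset)\le\binom Jm p^{-(J-m)(h_{S_0}+\gamma)/\varepsilon}\le2^{-\tau(h_{S_0}+\gamma)+o(\tau)}.$$
A union bound over all inputs gives a failure probability of at most $2^{-\gamma\tau+o(\tau)}<1$. Fix a successful choice of matrices. ∎

## Appendix C: Proof of Lemma 7

We use the following result of Vrana and Christandl [16, Theorem 3 of the arXiv version], which rests on a theorem of Lovász, Saks and Schrijver [17].

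*Let a connected hypergraph have $M$ hyperedges, with repetitions allowed, and let $\kappa$ be the least number of hyperedges crossing a cut. Then one can assign a vector in $\mathbb Z^{M-\kappa}$ to each hyperedge so that disjoint hyperedges receive orthogonal vectors and any $M-\kappa$ of the vectors are linearly independent.*

Take $N_j$ copies of the hyperedge $\mathcal N_j$, and say that they belong to $j$. They cross a cut $S$ exactly when $j\in\partial S\cup\partial S^c$. So $\kappa$ is the number defined in Section IV.

Let $\Gamma$ have the assigned vectors as columns, and let the columns of $V\in\mathbb Z^{M\times\kappa}$ be a basis of $\ker\Gamma$. If $M=\kappa$, take $V=I$. Any $\kappa$ rows of $V$ are independent. Indeed, if $Vz$ has $\kappa$ zero entries, then $\Gamma Vz=0$ is a relation among at most $M-\kappa$ columns of $\Gamma$, which forces $z=0$.

Put $B_0=\lfloor p/(2\|V\|_\infty)\rfloor$, where $\|V\|_\infty$ is the largest absolute row sum. There are $2^{\varepsilon\kappa\tau-o(\tau)}$ matrices of size $\kappa\times(J-3\kappa^2)$ with entries in $\{0,\dots,B_0-1\}$. By (7) and Lemma 5, we can assign distinct such matrices $Z(q)$ to the elements of $\mathcal Q$.

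The entries of $VZ(q)$ have modulus below $p/2$, so each is determined by one symbol. The entries of $Z(q)Z(q)^T$ lie in $[0,p^3)$, so each takes three symbols. Let $\beta_j(q)$ consist of the rows of $VZ(q)$ that belong to $j$, followed by $3\kappa^2$ columns encoding $Z(q)Z(q)^T$.

Suppose $q^1,\dots,q^m$ satisfy the hypothesis of the lemma. Since $\mathcal G$ is connected, all matrices $Z(q^i)Z(q^i)^T$ equal one matrix $\Sigma$. Form a real matrix $U$ by taking, for each $j$, the rows of $VZ(q^j)$ that belong to $j$. By the hypothesis, $U$ agrees with $VZ(q^i)$ in every row whose hyperedge contains $i$.

Consequently, $UU^T$ and $V\Sigma V^T$ agree in every entry indexed by two intersecting hyperedges. The matrix $\Gamma^T\Gamma$ vanishes in all other entries. Hence
$$\|\Gamma U\|_F^2=\operatorname{tr}(\Gamma^T\Gamma UU^T)=\operatorname{tr}(\Gamma^T\Gamma V\Sigma V^T)=0,$$
so $U=VZ$ for some real matrix $Z$. Each sensor $i$ lies in at least $\kappa$ hyperedges, and any $\kappa$ rows of $V$ are independent. Thus $Z(q^i)=Z$ for every $i$, and all $q^i$ are equal. ∎
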